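\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\rr}{\mathbb R}
\newcommand{\sg}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ph}{\varphi}
\newcommand{\al}{\alpha}
\newcommand{\para}[1]{\vskip .4\baselineskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill$\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Every Adaptive Filter Has a Sign-Error Version:\\ The Exact Price of One-Bit Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how much accuracy is lost when an adaptive filter sees only the signs of its prediction errors. Under Gaussian noise, every filter, linear or not, is converted into a sign-error filter whose cumulative excess mean squares error is at most $\kappa$ times as large, on every parameter path in a given range and at every horizon. The constant $\kappa$ is an explicit function of the ratio of signal range to noise level. It is best possible for every value of that ratio, and it decreases to $\pi/2$ as the ratio tends to zero. A second conversion retains a constant factor when the noise is unknown, dependent, and heavy-tailed. Finally, for an arbitrary parameter process with small increments and noise with density $f$, optimal sign-error tracking is shown to be asymptotically equivalent to optimal filtering in Gaussian noise of variance $1/(4f(0)^2)$. No Markov property or stationarity of the parameter is assumed.

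\vskip 0.1 true in
\noindent{\bf Key Words.} Sign-error algorithms, time-varying parameters, mean squares errors, nonlinear filtering, relative entropy.
\end{abstract}

\section{Introduction}
An adaptive filter corrects its estimate of a system by examining its own prediction error. In a sign-error filter, a comparator reduces that error to one bit before the filter sees it. Such filters need little bandwidth and tolerate impulsive noise, and they have been analyzed for decades \cite{Eweda,Gersho}.

Hashemi, Yin, and Wang \cite{HYW} studied the constant-stepsize sign-error recursion for a parameter that follows a Markov chain. They were motivated by the hope that the data can be reduced to signs without harming accuracy or convergence rates. The present paper determines how far this hope is justified, for all filters and all parameter dynamics at once.

The known answers concern particular models. For a constant parameter in Gaussian noise, the asymptotic variance grows by the factor $\pi/2$ \cite{KD,You}. Farias and Brossier \cite{FB} obtained the factor $\sqrt{\pi/2}$ for a slow scalar random walk by diffusion approximation, and Stein et al.\ \cite{Stein} found the same factor from a Bayesian Cram\'er--Rao bound. The sign-of-innovations Kalman filter \cite{RGR} treats linear state-space models by approximating the conditional law with a Gaussian one. Recently, Liu et al.\ \cite{Liu} removed the factor $\pi/2$ for a constant parameter by running least squares at the sensor, so their bits are no longer signs of prediction errors. For unquantized observations of a linear model, filters that perform as if non-Gaussian noise were Gaussian are analyzed in \cite{BG}, following Goggin. To our knowledge, no earlier result compares sign errors with full observations for an arbitrary filter or an arbitrary parameter process.

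We prove three such results.
\begin{enumerate}
\item If the noise is $N(0,\sigma^2)$ and the signal range is $B$, every filter has a sign-error version whose cumulative error is at most $\kappa(B/\sigma)$ times as large on every path. No smaller constant is possible (Theorems \ref{main} and \ref{sharp}). The conversion does not depend on the path. Hence any ability of the original filter to adapt to sparsity, smoothness, or switching rates is inherited, with no logarithmic or dimensional factor.
\item A constant factor remains available when the noise law is unknown and has no moments, and when regressors and parameters depend on past noise (Theorem \ref{robust}).
\item For parameters with small increments and unrestricted range, the loss is identified for each process separately. In Gaussian noise, taking signs is equivalent to multiplying the noise variance by $\pi/2$ (Theorem \ref{slow}).
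\end{enumerate}
These are statements about accuracy. The converted filters can be expensive to compute, although for a finite Markov chain we obtain a finite-dimensional recursion.

The main construction lets the given filter run on data generated from its own predictions, and places the comparator so that the signs of those data are balanced. Several of its ingredients are classical. Balanced queries are the basis of probabilistic bisection \cite{BZ,Horstein}. The link between cumulative squared error and relative entropy is that of \cite{Duncan,YB}. Our lower bound uses the change of measure of \cite{LR}. The second conversion combines simulated copies of a learner, as in \cite{BPS}, with the product weights of \cite{CMS}. The third result uses a drift argument as in \cite{Hajek} and exchanges channels one observation at a time, as in \cite{KM,KoMa}.

Section \ref{sec:for} states the problem and the assumptions. Section \ref{sec:MS} gives the conversion and proves that its constant is optimal. Section \ref{sec:rob} treats unknown noise, Section \ref{sec:slow} treats slowly varying parameters, and Section \ref{sec:ex} gives examples.

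\section{Problem Formulation}\label{sec:for}
Consider the observations
\begin{equation}\label{ob}
y_n=\ph_n'\al_n+e_n,\qquad n=1,2,\ldots,
\end{equation}
with regressors $\ph_n\in\rr^r$, parameters $\al_n\in\rr^r$, and noise $e_n\in\rr$. A \emph{filter} $\hat\theta$ is a sequence of measurable $\rr^r$-valued functions $\hat\theta_n=\hat\theta_n(\ph_k,y_k:k<n)$. A \emph{sign-error filter} $\theta$ has the form
\[
\theta_n=\theta_n(\ph_k,s_k:k<n),\qquad s_k=\sg(y_k-\ph_k'\theta_k),
\]
and may also use an independent random seed. Its estimate is also its comparator setting, so it cannot probe without paying in error. The recursion $\theta_{n+1}=\theta_n+\mu\ph_ns_n$ of \cite{HYW} is an example.

Performance is measured by the cumulative excess mean squares error
\[
L_N(\theta,\al)=\sum_{n=1}^N E|\ph_n'(\al_n-\theta_n)|^2 .
\]
Throughout, $Z,Z_1,Z_2,\ldots$ are independent standard normal variables, independent of everything else. We write $L_N^\sigma(\hat\theta,\al)$ for the error of $\hat\theta$ when it is fed $\ph_n'\al_n+\sigma Z_n$. Each theorem uses only some of the following assumptions.

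\begin{itemize}
\item[(A1)] The parameters lie in a compact convex set $\Theta$. For some $B>0$, almost surely $|\ph_n'(a-\tilde a)|\le B$ for all $n$ and all $a,\tilde a\in\Theta$.

\item[(A2)] The sequences $\{\al_n\}$, $\{\ph_n\}$, $\{e_n\}$ are mutually independent. The law of $\{\ph_n\}$ is known, and the $e_n$ are i.i.d.\ $N(0,\sigma^2)$.

\item[(A3)] There is a filtration $\{\mathcal F_n\}$ such that $\al_n,\ph_n,e_{n-1}$ are $\mathcal F_n$-measurable and, for constants $0<\lambda\le\Lambda$, almost surely
\[
\lambda\le u^{-1}E[\sg(u+e_n)\mid\mathcal F_n]\le\Lambda\quad\hbox{for all }0<|u|\le B.
\]

\item[(A4)] The sequences $\{\al_n\}$, $\{\ph_n\}$, $\{e_n\}$ are mutually independent. The $\ph_n$ are i.i.d.\ with $|\ph_n|\le K$ and $E\ph_n\ph_n'=\mathrm{Id}$. The $e_n$ are i.i.d.\ with a continuous distribution function $F$ that is continuously differentiable near $0$, with $F(0)=1/2$ and $F'(0)>0$.
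\end{itemize}

\begin{rem}{\rm
Conditions (A1) and (A2) allow any motion of the parameter within $\Theta$, and require no mixing, stationarity, or excitation of the regressors. Condition (A3) holds if the noise has conditional median zero and conditional density between $\lambda/2$ and $\Lambda/2$ on $[-B,B]$. In (A4), any positive definite $E\ph_n\ph_n'$ can be reduced to the identity by a change of coordinates. Under (A4), $L_N=\sum_{n\le N}E|\al_n-\theta_n|^2$.
}\end{rem}

Logarithms are natural. We write $D(P\|Q)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. We use their chain rules, the data processing inequality, and the variational inequality
\begin{equation}\label{gibbs}
E_P\log g\le D(P\|Q)+\log E_Qg,
\end{equation}
valid whenever $\log g$ is bounded. For laws on $\{-1,1\}$ with means $a$ and $q$, the relative entropy is
\[
d(a\|q)=\frac{1+a}2\log\frac{1+a}{1+q}+\frac{1-a}2\log\frac{1-a}{1-q}.
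\]
Put
\[
j(a)=d(a\|0)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)},\qquad
\psi(u)=E\sg(u+Z)=\sqrt{\frac2\pi}\int_0^ue^{-t^2/2}\,dt,
\]
and define
\begin{equation}\label{kappa}
J(u)=j(\psi(u)),\qquad \kappa(x)=\frac{x^2}{2J(x)}.
\end{equation}
Then $\kappa(0+)=\pi/2$. The proof of Lemma \ref{key} shows that $\kappa$ is increasing.

\section{Mean Squares Error Bounds}\label{sec:MS}
\subsection{Conversion of an Arbitrary Filter}
Fix a filter $\hat\theta$. Let $Q$ be the law of $\{(\ph_n,y_n)\}$ under which the regressors have their true law and
\[
y_n=\ph_n'\hat\theta_n(\ph_k,y_k:k<n)+\sigma Z_n .
\]
This law does not involve the parameter. Suppose that $\theta_1,\ldots,\theta_{n-1}$ have been defined, and let $\mathcal S_n$ be the $\sigma$-algebra generated by $\{\ph_k,s_k:k<n\}$. With any fixed $a_0\in\Theta$, define
\begin{equation}\label{alg}
\theta_n=\mathop{\rm arg\,min}_{a\in\Theta}\
E_Q\big[\,|y_n-\ph_n'a|-|y_n-\ph_n'a_0|\ \big|\ \mathcal S_n\big].
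\end{equation}
The objective is bounded, convex, and continuous on $\Theta$. We take the minimizer of least norm. It is a measurable function of $\{\ph_k,s_k:k<n\}$, and applying this function to the real data gives a sign-error filter.

\begin{thm}\label{main}
Assume {\rm(A1)} and {\rm(A2)}. For every filter $\hat\theta$, the sign-error filter \eqref{alg} satisfies
\begin{equation}\label{bound}
L_N(\theta,\al)\le\kappa(B/\sigma)\,L_N^\sigma(\hat\theta,\al)
\end{equation}
for all $N$ and all deterministic or random parameter sequences in $\Theta$.
\end{thm}

The proof rests on a scalar inequality that is an equality at $u=B$, $q=0$.

\begin{lem}\label{key}
For $|u|\le B$ and $|q|<1$,
\[
d(\psi(u)\|q)\ge\frac{J(B)}{B^2}\,u^2-\frac{\psi(B)}B\,uq .
\]
\end{lem}

\para{Proof.}
We first show that $h(u)=J(u)/(u\psi(u))$ is nonincreasing for $u>0$. Let $\ell=-\log(1-\psi^2)$. Polar coordinates give the classical formula
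\[
1-\psi(u)^2=P(\max(|Z_1|,|Z_2|)>u)=\frac4\pi\int_0^{\pi/4}e^{-u^2/(2\cos^2t)}\,dt .
\]
By H\"older's inequality, $\ell$ is a concave function of $u^2$. It vanishes at zero, so $u\ell'\le2\ell$, that is, $u\psi\psi'\le(1-\psi^2)\ell$. Also $\ell\le2\sinh(\ell/2)=\psi^2/\sqrt{1-\psi^2}$. Therefore
\[
u\psi\psi'\ell\le(1-\psi^2)\ell^2\le\psi^4\le2\psi^2J .
\]
Since $aj'(a)-j(a)=-\frac12\log(1-a^2)$, we conclude that
\[
(\log h)'=\frac{\psi'\ell}{2\psi J}-\frac1u\le0 .
\]

Next, \eqref{gibbs} with $g(s)=1+as$ gives $d(a\|q)\ge j(a)-aq$. Let $0<u\le B$. By concavity of $\psi$ on $[0,\infty)$, the number $t=u\psi(B)/(B\psi(u))$ lies in $(0,1]$. As $d\ge0$,
\[
d(\psi(u)\|q)\ge t\,[J(u)-\psi(u)q]=\frac{\psi(B)}B\,[u^2h(u)-uq].
\]
Now use $h(u)\ge h(B)$. The case $u<0$ follows by replacing $(u,q)$ with $(-u,-q)$, and $u=0$ is trivial. \qed

\para{Completion of the Proof of Theorem \ref{main}.}
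By scaling and conditioning, take $\sigma=1$ and $\al$ deterministic. Let $P$ be the true law of $(\ph_n,y_n)_{n\le N}$, and restrict $Q$ to the same variables. The two laws are equivalent, and the chain rule gives
\begin{equation}\label{kl}
D(P\|Q)=\tfrac12L_N^1(\hat\theta,\al).
\end{equation}
Set $u_n=\ph_n'(\al_n-\theta_n)$, so that $|u_n|\le B$. Given $\mathcal S_n$ and $\ph_n$, the sign $s_n$ has mean $\psi(u_n)$ under $P$. Denote its mean under $Q$ by $q_n$. Under $Q$ the conditional density of $y_n$ is positive, so $|q_n|<1$ and $s_n\ne0$ almost surely.

Under either law, the past signs are functions of the past regressors and of noise independent of all regressors. Hence the conditional law of $\ph_n$ given $\mathcal S_n$ is the same under $P$ and $Q$. The record $(\ph_n,s_n)_{n\le N}$ is a fixed function of $(\ph_n,y_n)_{n\le N}$. Data processing and the chain rule now yield
\begin{equation}\label{dp}
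\sum_{n=1}^NE_P\,d(\psi(u_n)\|q_n)\le D(P\|Q).
\end{equation}

The one-sided derivative of the objective in \eqref{alg} at $\theta_n$, in the feasible direction $\al_n-\theta_n$, is nonnegative. By bounded convergence it equals
\[
-E_Q[s_nu_n\mid\mathcal S_n]=-E_Q[q_nu_n\mid\mathcal S_n].
\]
The last expectation integrates over $\ph_n$ only, so it is unchanged when $Q$ is replaced by $P$. Thus $E_P\,q_nu_n\le0$. Lemma \ref{key} and \eqref{dp} give
\begin{equation}\label{core}
\frac{J(B)}{B^2}\,L_N(\theta,\al)\le D(P\|Q),
\end{equation}
and \eqref{kl} finishes the proof. \qed

\begin{cor}\label{bayes}
Assume {\rm(A1)} and {\rm(A2)}, and let $\al$ have a known law. Use \eqref{alg} with $Q$ replaced by the true marginal law $\bar P$ of $\{(\ph_n,y_n)\}$. Then, for every $N$,
\[
L_N(\theta,\al)\le\kappa(B/\sigma)\inf_{\hat\theta}L_N^\sigma(\hat\theta,\al).
\]
\end{cor}

\para{Proof.}
Let $P_\al$ be the law of the data given $\al$. The proof of \eqref{core} applies unchanged to $P_\al$ and $\bar P$. For the law $Q$ of any filter,
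\[
E\,D(P_\al\|Q)=E\,D(P_\al\|\bar P)+D(\bar P\|Q)\ge E\,D(P_\al\|\bar P).
\]
Average \eqref{core} and \eqref{kl} over $\al$. \qed

\begin{rem}{\rm
Unbounded regressors can be accommodated. Suppose that $E|\ph_n|^4<\infty$, and replace the bound in (A1) by
\[
E[(\ph_n'z)^4\mid\ph_k,k<n]\le B^2E[(\ph_n'z)^2\mid\ph_k,k<n],\qquad z\in\Theta-\Theta .
\]
For i.i.d.\ standard normal regressors this holds with $B=\sqrt3\,\mathrm{diam}\,\Theta$ in every dimension. Take $\sigma=1$ and $\gamma=\psi(B)/B$. Pinsker's inequality gives
\[
2d(\psi(u)\|q)\ge(\psi(u)-q)^2\ge2\gamma u(\psi(u)-q)-\gamma^2u^2 .
\]
The function $\psi(u)/u$ is convex and decreasing in $u^2$. Jensen's inequality with weights $u_n^2$ therefore gives $Eu_n\psi(u_n)\ge\gamma Eu_n^2$. So \eqref{bound} holds with the constant $\gamma^{-2}\le(2\log2)\kappa(B)$, which also tends to $\pi/2$ as $B\to0$.
}\end{rem}

\subsection{Optimality of the Constant}
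The constant cannot be improved, even if the sign-error filter knows the law of the parameter and may leave $\Theta$.

\begin{thm}\label{sharp}
Let $r=1$, $\ph_n\equiv1$, and $\Theta=[0,B]$, and assume {\rm(A2)}. For every $\kappa_0<\kappa(B/\sigma)$ there are a parameter process, a horizon $N$, and a filter $\hat\theta$ such that every sign-error filter satisfies $L_N(\theta,\al)>\kappa_0L_N^\sigma(\hat\theta,\al)$.
\end{thm}

\para{Proof.}
Take $\sigma=1$ and fix $0<\eta<\min(1,B)$. Let $\al_n\equiv B$ with probability $p$, and $\al_n\equiv0$ otherwise. Write $P_B$ and $P_0$ for the conditional laws, put $\ell=\log(1/p)$, and let $p\to0$.

Let $\hat\theta_n$ be the value with the larger posterior probability. Since $\min(x,y)\le x^{1-\eta}y^\eta$, it is wrong with probability at most
\[
\min\big\{p,\ p^{1-\eta}e^{-(n-1)\eta(1-\eta)B^2/2}\big\}.
\]
Summing over $n$ gives, uniformly in $N$,
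\begin{equation}\label{up}
L_N^1(\hat\theta,\al)\le\frac{2p\ell}{1-\eta}+O(p).
\end{equation}

Now put
\[
J_\eta=\max_{|t|\le\eta}d(\psi(B-t)\|\psi(-t)),\qquad N=\lfloor(1-\eta)\ell/J_\eta\rfloor .
\]
We claim that, uniformly over sign-error filters,
\begin{equation}\label{low}
L_N(\theta,\al)\ge(1-o(1))\,p(B-\eta)^2N .
\end{equation}
We may assume $L_N(\theta,\al)\le pB^2N$. Let $T$ be the first $n$ with $|\theta_n|>\eta$. Then $(1-p)\eta^2P_0(T\le N)\le pB^2N$, so $P_0(T\le N)=O(p\ell)$.

The event $\{T\le N\}$ is determined by the seed and the signs $s_n$ with $n<\min(T,N)$. Let $X$ be the log-likelihood ratio of $P_B$ to $P_0$ for these data. Its increments are uniformly bounded, and their conditional means under $P_B$ are at most $J_\eta$. Chebyshev's inequality for its martingale part gives $P_B(X>(1-\eta/2)\ell)=O(1/\ell)$. Hence
\[
P_B(T\le N)\le e^{(1-\eta/2)\ell}P_0(T\le N)+O(1/\ell)\to0 .
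\]
If $\al_n\equiv B$ and $T>N$, each of the $N$ errors is at least $B-\eta$. This proves \eqref{low}.

By \eqref{up} and \eqref{low}, the ratio of the errors is at least $(1-\eta)^2(B-\eta)^2/(2J_\eta)-o(1)$. As $\eta\to0$, the first term tends to $\kappa(B)$. \qed

\begin{rem}{\rm
The obstruction persists in steady state. Redraw the parameter independently every $N$ steps and restart $\hat\theta$ in each block. Earlier blocks serve only as a random seed, so the same ratio bound holds for the long-run average errors.
}\end{rem}

\section{Unknown Noise Distributions}\label{sec:rob}
We next convert a guarantee proved for Gaussian noise into one that holds for all noise satisfying (A3). Fix $\sigma>0$ and a filter $\hat\theta$ with values in $\Theta$. Using the real regressors and auxiliary standard normal variables $\tilde Z_n$, simulate
\[
\tilde\theta_n=\hat\theta_n(\ph_k,\tilde y_k:k<n),\qquad\tilde y_n=\ph_n'\tilde\theta_n+\sigma\tilde Z_n .
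\]
Let $\tilde E$ denote expectation over the simulation with the real data held fixed. Starting from $W_0=1$, define
\begin{equation}\label{alg2}
\theta_n=\tilde E[W_{n-1}\tilde\theta_n],\qquad
W_n=W_{n-1}\Big(1+\frac\lambda2\,s_n\ph_n'(\tilde\theta_n-\theta_n)\Big).
\end{equation}
This sign-error filter uses neither the law of the regressors nor any property of the noise other than $\lambda$.

\begin{thm}\label{robust}
Assume {\rm(A1)} and {\rm(A3)}. For every $N$, the filter \eqref{alg2} satisfies
\[
L_N(\theta,\al)\le\Big(\frac\Lambda\lambda+\frac2{\lambda^2\sigma^2}\Big)L_N^\sigma(\hat\theta,\al).
\]
\end{thm}

\para{Proof.}
Condition (A3) at $u=B$ implies $\lambda B\le1$. By induction, $\theta_n\in\Theta$, each factor in \eqref{alg2} lies in $[1/2,3/2]$, and $\tilde EW_n=1$.

Hold the real data and parameters fixed, and regard $W_N$ as a function of $(\tilde y_n)_{n\le N}$. Apply \eqref{gibbs} with $Q$ the law of the simulation and $P$ the law of $(\ph_n'\al_n+\sigma Z_n)_{n\le N}$. Put
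\[
u_n=\ph_n'(\al_n-\theta_n),\qquad v_n=\ph_n'(\al_n-\hat\theta_n),
\]
where $\hat\theta$ is fed the latter sequence. Then $D(P\|Q)=\sum_{n\le N}E_Pv_n^2/(2\sigma^2)$. Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and average over the real data, to obtain
\begin{equation}\label{rob1}
\sum_{n=1}^NE\Big[\frac\lambda2s_n(u_n-v_n)-\frac{\lambda^2}4(u_n-v_n)^2\Big]\le\frac1{2\sigma^2}\sum_{n=1}^NEv_n^2 .
\end{equation}
Both $u_n$ and $v_n$ are determined by $\mathcal F_n$ and $\{Z_k\}$. Given these, $s_n$ has mean $k_nu_n$ with $\lambda\le k_n\le\Lambda$. (At $u_n=0$ this follows from (A3) by monotonicity.) Since $2u(u-v)=u^2-v^2+(u-v)^2$, the $n$th term on the left of \eqref{rob1} is at least $\frac{\lambda^2}4Eu_n^2-\frac{\lambda\Lambda}4Ev_n^2$. Rearranging gives the result. \qed

\section{Slowly Varying Parameters}\label{sec:slow}
The constant $\kappa$ describes the worst parameter process. We now find the loss for each process with small increments. Call $\{\al_n\}$ \emph{$\delta$-slow} if, with $\al_0=0$,
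\[
E\big[\exp(|\al_{n+1}-\al_n|/\delta)\mid\al_0,\ldots,\al_n\big]\le\exp(1),\qquad n\ge0 .
\]
Any process with increments bounded by $\delta$ qualifies, however far it travels. Put
\[
\sigma_*=\frac1{2F'(0)},\qquad S_N=\inf_\theta L_N(\theta,\al),\qquad G_N=\inf_{\hat\theta}L_N^{\sigma_*}(\hat\theta,\al),
\]
where the first infimum is over sign-error filters and the second over all filters.

\begin{thm}\label{slow}
Assume {\rm(A4)}. For every $\eta>0$ there are $c,\delta_0>0$, depending only on $\eta$, $K$, and $F$, such that
\[
|S_N-G_N|\le\eta\,G_N+Ne^{-c/\delta}
\]
for all $\delta\le\delta_0$, all $\delta$-slow processes, and all $N$.
\end{thm}

We prove the theorem through three lemmas. By scaling, take $\sigma_*=1$. Then
\[
\chi(u):=E\sg(u+e_1)=1-2F(-u)
\]
is nondecreasing and uniformly continuous, with $\chi(0)=0$ and $\chi'(0)=1$. Fix $\rho_0\in(0,1]$ such that $\chi'\ge1/2$ and $\psi'\ge1/2$ on $[-2K\rho_0,2K\rho_0]$. Note that $K\ge1$. Constants denoted by $C$ do not depend on $\delta$, $N$, the parameter process, or the filter.

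The first lemma gives a coarse pilot estimate that works with signs taken at any nearby comparator setting. For $0<b\le\rho_0$, set $\mu=32\delta/b$, $\xi_1=0$, and
\begin{equation}\label{pilot}
\xi_{n+1}=\xi_n+\mu\ph_n\big[\tilde s_n-\chi(\ph_n'(\xi_n-\vartheta_n))\big],\qquad
\tilde s_n=\sg(\ph_n'(\al_n-\vartheta_n)+\tilde e_n).
\end{equation}
Here $\vartheta_n$ is determined by the data before time $n$ and satisfies $|\vartheta_n-\xi_n|\le\rho_0$. The noise $\tilde e_n$ has law $F$ and is independent of those data, the parameters, and the regressors. Write $z_n=\al_n-\xi_n$.

\begin{lem}\label{loc}
There is a $c>0$ such that, for all small $\delta$,
\[
\sup_nE[|z_n|^2;\,|z_n|>b]\le\tau:=e^{-c/\delta}.
\]
The constant $c$ and the threshold for $\delta$ depend only on $b$ and $K$. The same holds for standard normal noise, with $\psi$ in place of $\chi$.
\end{lem}

\para{Proof.}
Write $\xi_{n+1}-\xi_n=\mu g_n$, where $|g_n|\le2K$. Let $E_n$ denote expectation given $\al_1,\ldots,\al_n$ and the data before time $n$. Suppose that $|z_n|\ge b/2$, and put $w=\ph_n'z_n/|z_n|$ and $t=\ph_n'(\xi_n-\vartheta_n)$. By monotonicity of $\chi$,
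\[
\frac{E_nz_n'g_n}{|z_n|}=E_nw[\chi(t+|z_n|w)-\chi(t)]
\ge E_nw[\chi(t+bw/2)-\chi(t)]\ge\frac b4 .
\]
The variable $X=(|z_n-\mu g_n|-|z_n|)/\mu$ satisfies
\[
|X|\le2K,\qquad X\le-z_n'g_n/|z_n|+4K^2\mu/b .
\]
Thus $E_nX\le-b/8$ for small $\delta$. With $h=b/(32K^2)$, Hoeffding's lemma gives
\[
E_ne^{hX}\le e^{-hb/8+2K^2h^2}=e^{-hb/16}.
\]
The increment $\al_{n+1}-\al_n$ is conditionally independent of $g_n$. By Jensen's inequality, $E_n\exp(h|\al_{n+1}-\al_n|/\mu)\le e^{hb/32}$.

If instead $|z_n|<b/2$, then $|z_n-\mu g_n|\le b/2+2K\mu$. Combining the two cases, $V_n=E\exp(h|z_n|/\mu)$ satisfies
\[
V_{n+1}\le e^{-hb/32}V_n+Ce^{hb/(2\mu)},\qquad V_1\le C .
\]
Hence $P(|z_n|>x)\le Ce^{-h(x-b/2)/\mu}$ for all $n$. Integrating over $x\ge b$ proves the lemma. \qed

\medskip
For a square-integrable real variable $U$ independent of the noise, write
\[
I_s(U)=I(U;\sg(U+e_1)),\qquad I_g(U)=I(U;U+Z).
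\]

\begin{lem}\label{single}
The following hold uniformly in $U$.
\begin{itemize}
\item[\rm(i)] For $0<\beta\le1/2$ and $t\in\rr$,
\[
(1-2\beta^2)\var U-4E[(U-t)^2;\,|U-t|>\beta]\le2I_g(U)\le\var U .
\]
\item[\rm(ii)] For every $\eta>0$ there are $C$ and $\beta\in(0,1/2]$, with $2\beta^2\le\eta$, such that both $|2I_s(U)-\var U|$ and $|2I_g(U)-\var U|$ are at most $\eta EU^2+CE[U^2;\,|U|>\beta]$.
\item[\rm(iii)] For every $\zeta>0$ there is a $C_\zeta$ such that $I_s(U)\le\zeta+C_\zeta\var U$.
\end{itemize}
\end{lem}

\para{Proof.}
(i) By translation, take $t=0$. With $V=U-EU$,
\[
I_g(U)=\tfrac12\var U-D(P_{V+Z}\|P_Z),
\]
which gives the upper bound. Suppose first that $|U|\le\beta$, and let $V^*$ be an independent copy of $V$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
\[
D(P_{V+Z}\|P_Z)\le\log Ee^{VV^*}\le(\var U)^2\le\beta^2\var U .
\]
In general, let $A=\{|U|\le\beta\}$. The claim is trivial if $P(A)=0$. Otherwise, concavity of mutual information in the input law gives $2I_g(U)\ge(1-2\beta^2)P(A)\var(U\mid A)$. Centering $U$ at $E[U\mid A]$ shows that $\var U\le P(A)\var(U\mid A)+4E[U^2;A^c]$. This proves (i).

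(ii) The claim for $I_g$ follows from (i). For the sign, $I_s(U)=Ej(\chi(U))-j(E\chi(U))$ and $0\le2j(a)-a^2\le a^4$. Hence $|2I_s(U)-\var\chi(U)|\le E\chi(U)^4$. Moreover,
\[
|\var\chi(U)-\var U|\le\tfrac\eta2EU^2+(1+2/\eta)E(\chi(U)-U)^2 .
\]
The function $\chi(u)^4+(\chi(u)-u)^2$ is $o(u^2)$ at zero and at most $Cu^2$ everywhere. This proves (ii).

(iii) By Chebyshev's inequality and the uniform continuity of $\chi$ and $j$, there is a $v>0$ such that $\var U\le v$ implies $I_s(U)\le\zeta$. Since $I_s\le\log2$, take $C_\zeta=(\log2)/v$. \qed

\medskip
Fix $0<\eta<1/12$, take $\beta$ from (ii), and set
\[
\rho=\min\{\rho_0,\beta/(2K)\},\qquad\zeta=\eta\rho^2/32,\qquad C_1=4C_\zeta+1 .
\]
Choose $0<b\le\rho/2$ so small that $4\zeta+C_1K^2b^2\le\eta\rho^2/4$.

Let $\theta$ be a nonrandomized sign-error filter with $L=L_N(\theta,\al)<\infty$. We run \eqref{pilot} beside it and define augmented observations $O_n$. Call step $n$ \emph{near} if $|\theta_n-\xi_n|\le\rho$. At such a step take $\vartheta_n=\theta_n$, $\tilde s_n=s_n$, and $O_n=s_n$. Otherwise the step is \emph{far}. Then take $\vartheta_n=\xi_n$, generate $\tilde s_n$ with an independent copy of the noise, and set $O_n=(s_n,\tilde s_n)$. Define
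\[
m_n=E[\al_n\mid\ph_k,O_k:k<n],\qquad M=\sum_{n=1}^NE|\al_n-m_n|^2 .
\]

\begin{lem}\label{comp}
For all small $\delta$, $\ |M-G_N|\le\eta G_N+6\eta L+CN\tau$.
\end{lem}

\para{Proof.}
Put $\Phi=(\ph_n)_{n\le N}$, $Y_n=\ph_n'\al_n+Z_n$, and $u_n=\ph_n'(\al_n-\theta_n)$. The symbols $\al$, $O$, and $Y$ denote the sequences up to time $N$. Let $\mathcal H_n$ be generated by $\Phi$ and $O_1,\ldots,O_{n-1}$. Let $\mathcal G_n$ be generated by these variables together with $Y_{n+1},\ldots,Y_N$. We claim that, for $\mathcal H\in\{\mathcal H_n,\mathcal G_n\}$ and $X\in\{O_n,Y_n\}$,
\begin{equation}\label{step}
|2I(\al;X\mid\mathcal H)-E\var(u_n\mid\mathcal H)|\le2\eta Eu_n^2+C\tau .
\end{equation}
The variables $\ph_n,\theta_n,\xi_n$ are $\mathcal H$-measurable, and the noises at time $n$ are independent of $(\al,\mathcal H)$. So Lemma \ref{single} applies to the conditional law of $u_n$ and its translates.

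At a near step, $|u_n|\le K(|z_n|+\rho)$. Hence $|u_n|>\beta$ forces $|z_n|>\rho$ and $|u_n|\le2K|z_n|$. By Lemmas \ref{single}(ii) and \ref{loc}, the near event contributes at most $\eta Eu_n^2+C\tau$ to \eqref{step}.

At a far step, the two signs are conditionally independent given $(\al,\mathcal H)$, so their joint information is at most the sum of their separate informations. By Lemma \ref{single}(i) and (iii), the conditional discrepancy is at most
\[
4\zeta+C_1\var(u_n\mid\mathcal H)\le4\zeta+C_1K^2E[|z_n|^2\mid\mathcal H].
\]
The far event therefore contributes at most $\frac14\eta\rho^2P(\hbox{far})+C\tau$. On this event, either $|\al_n-\theta_n|>\rho/2$ or $|z_n|>\rho/2$. Since $Eu_n^2=E|\al_n-\theta_n|^2$, we get $\frac14\rho^2P(\hbox{far})\le Eu_n^2+\tau$. This proves \eqref{step}.

By (A4), $\sum_nE\var(u_n\mid\mathcal H_n)=M$. The chain rule and \eqref{step} give
\begin{equation}\label{c1}
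|2I(\al;O\mid\Phi)-M|\le2\eta L+CN\tau .
\end{equation}
Next, pass from $Y$ to $O$ through the vectors $(O_1,\ldots,O_n,Y_{n+1},\ldots,Y_N)$. Telescoping yields
\[
I(\al;O\mid\Phi)-I(\al;Y\mid\Phi)=\sum_{n=1}^N\big[I(\al;O_n\mid\mathcal G_n)-I(\al;Y_n\mid\mathcal G_n)\big],
\]
so that, by \eqref{step},
\begin{equation}\label{c2}
|2I(\al;O\mid\Phi)-2I(\al;Y\mid\Phi)|\le4\eta L+CN\tau .
\end{equation}
Finally, $G_N=\sum_nE\var(\ph_n'\al_n\mid\Phi,Y_k:k<n)$. Let $\xi_n^g$ be the Gaussian version of \eqref{pilot}, run on the data $Y$ with $\vartheta_n=\xi_n^g$. Apply Lemma \ref{single}(i) conditionally with $t=\ph_n'\xi_n^g$, and bound the tail by Lemma \ref{loc}. The chain rule gives
\begin{equation}\label{c3}
(1-\eta)G_N-CN\tau\le2I(\al;Y\mid\Phi)\le G_N .
\end{equation}
Combining \eqref{c1}--\eqref{c3} proves the lemma. \qed

\para{Completion of the Proof of Theorem \ref{slow}.}
For the lower bound, we may fix the seed and assume $L<\infty$. Since $m_n$ is a conditional mean, $L\ge M$. Lemma \ref{comp} gives
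\[
(1+6\eta)S_N\ge(1-\eta)G_N-CN\tau .
\]

For the upper bound, define $\theta_n$ recursively as the projection of $m_n$ onto the ball of radius $\rho$ about $\xi_n$. Every step is near, so no additional signs are used and $\theta$ is a sign-error filter. Its error is finite because $|\al_n-\theta_n|\le|z_n|+\rho$. If $|z_n|\le\rho$, then $|\al_n-\theta_n|\le|\al_n-m_n|$. Otherwise $|\al_n-\theta_n|\le2|z_n|$. Hence $L\le M+4N\tau$, and Lemma \ref{comp} gives
\[
(1-6\eta)S_N\le(1-6\eta)L\le(1+\eta)G_N+CN\tau .
\]
Since $\eta$ is arbitrary, decreasing $c$ and $\delta_0$ completes the proof. \qed

\medskip
The equivalence also holds without a stochastic model for the parameter.

\begin{cor}
Assume {\rm(A4)}. Let $\mathcal A$ be the set of paths $a=(a_1,\ldots,a_N)$ with $|a_n-a_{n-1}|\le\delta$, where $a_0=0$. For every $\eta>0$ there are $c,\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $N$, each filter $\hat\theta$ admits a sign-error filter $\theta$ with
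\begin{equation}\label{path}
L_N(\theta,a)\le(1+\eta)L_N^{\sigma_*}(\hat\theta,a)+Ne^{-c/\delta}\quad\hbox{for all }a\in\mathcal A .
\end{equation}
Conversely, each sign-error filter $\theta$ admits a filter $\hat\theta$ for which \eqref{path} holds with the two errors interchanged.
\end{cor}

\para{Proof.}
In either direction, let $g(a)$ be the right side with half the additive term. For suitable $c$ and $\delta_0$, the preceding proof supplies, for each law $\nu$ on $\mathcal A$, a filter of the required kind whose error $R_\nu(a)$ satisfies $\int(R_\nu-g)\,d\nu\le0$. It is the projected conditional mean in one direction and the Gaussian conditional mean in the other.

For fixed $N$ and $\delta$ these filters are uniformly bounded, so $R_\nu\le R_0$ for a common constant $R_0$. The law of the data is continuous in $a$ in total variation. Hence each $R_\nu$ is continuous, and $g$ is lower semicontinuous by truncation. Put $\bar g=\min(g,R_0)$. For every $\nu$, some $R_{\tilde\nu}$ satisfies $\int(R_{\tilde\nu}-\bar g)\,d\nu\le0$: take $\tilde\nu$ to be $\nu$ conditioned on $\{g\le R_0\}$, or any law if this set is null.

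We use the minimax theorem \cite{Fan}: if a real function is affine in each of two variables, and upper semicontinuous in the maximizing variable, which ranges over a compact convex set, then infimum and maximum commute. Apply it to $\int(R-\bar g)\,d\nu$, with $R$ in the convex hull of the functions $R_\nu$. Some finite convex combination is then at most $\bar g+\frac12Ne^{-c/\delta}$ on $\mathcal A$. For sign-error filters, realize this combination by a random initial choice. For ordinary filters, average the estimates and use convexity of the squared error. \qed

\section{Examples}\label{sec:ex}
Evaluating \eqref{kappa} gives the following worst-case prices.
\[
\begin{array}{c|ccccc}
x=B/\sigma&0+&0.5&1&2&x\to\infty\\ \hline
\kappa(x)&1.571&1.662&1.955&3.421&\sim x^2/(2\log2)
\end{array}
\]
Thus, when the signal range is at most one noise standard deviation, every filter has a sign-error version with at most twice its error.

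\para{Markovian parameters.}
As in \cite{HYW}, let $\al_n$ be a Markov chain on $m\ge2$ distinct points $a_1,\ldots,a_m$, with transition matrix $\Pi=\mathrm{Id}+\varepsilon\Gamma$ and irreducible generator $\Gamma$. Assume (A2) with bounded i.i.d.\ regressors, and let $\Theta$ be the convex hull of the states. With $p_1$ the initial distribution, the filter of Corollary \ref{bayes} is
\begin{align*}
\theta_n&=\mathop{\rm arg\,min}_{a\in\Theta}\sum_{i=1}^mp_n(i)\,E|\ph_1'(a_i-a)+e_1|,\\
p_{n+1}(k)&\propto\sum_{i=1}^mp_n(i)\big[1+s_n\psi(\ph_n'(a_i-\theta_n)/\sigma)\big]\Pi_{ik}.
\end{align*}
Its error is within the factor $\kappa(B/\sigma)$ of that of the optimal hidden Markov filter with unquantized data. This holds for every $\varepsilon$ and every horizon, with no separation of time scales.

Now assume (A4) and scale the states to $\delta a_i$. For small $\varepsilon$, the unpredictability of the next transition gives $G_N\ge c_1(N-1)\varepsilon\delta^2$ with $c_1>0$. By Theorem \ref{slow}, $S_N/G_N\to1$, uniformly in $N\ge2$, whenever $\varepsilon\to0$ and $\delta\log(1/\varepsilon)\to0$.

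\para{Random walks.}
Let $\ph_n\equiv1$, and let $\al_n$ have independent $N(0,v^2)$ increments, so that it is $2v$-slow. The steady-state Kalman prediction variance $x$ solves $x^2=v^2(x+\sigma_*^2)$. By Theorem \ref{slow}, the least long-run error over all sign-error filters is $(1+o(1))\,v/(2F'(0))$ as $v\to0$. For Gaussian noise, this recovers the factor $\sqrt{\pi/2}$ of \cite{FB,Stein}.

\end{document}
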